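# WHEN STABILIZATION FEEDS ITSELF: A HOT PHASE OF LOCALIZED TAMING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized taming leaves a Langevin sampler untouched on a ball that carries almost all of the target. We ask whether this makes the stabilizer harmless in high dimension, and show that it does not. An active denominator raises the temperature, which increases the norm and keeps the denominator active. For coordinatewise cubic drifts and a squared localization radius proportional to the dimension $d$, every denominator meeting the relative-growth tail requirement has stationary marginal error at least of order $\sqrt d$ at fixed step size. On a quartic product target we determine the transition, which occurs at step sizes of order $1/d$. At an explicit localization threshold, tail recovery changes from $O(d)$ steps to exponentially many. At a second, much smaller threshold, the stationary marginal jumps from the target to a hot Gibbs law. Raising the sampling order does not help. A max-norm score does, and permits step sizes of order $(\log d)^{-1/2}$.

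## 1 INTRODUCTION

When gradients grow superlinearly, a Langevin sampler for $\pi\propto e^{-U}$ can be stabilized by dividing its drift by a scalar:

$$X_{n+1}=X_n-\lambda\frac{H(X_n,Z_{n+1})}{D(X_n)}+\sqrt{2\lambda}\,\xi_{n+1},\qquad D\ge1.\tag{1}$$

Here $H$ is a gradient oracle, the $Z_n$ are i.i.d., and the $\xi_n$ are independent standard Gaussian vectors. For quartic potentials, Relative-Growth Localized Taming (RELTA) takes

$$D(x)=\Big(1+\big(K\lambda[\|x\|^2-s_0]_+\big)^p\Big)^{1/p}\tag{2}$$

with $p=2$ (Zhou and Chen, 2026a). We use the same name for all $p\ge1$.

The paper *When Stability Binds* (Anonymous, 2027), which we call the source paper, names $p$ the sampling order. It shows that, in fixed dimension, a stabilizer with $p>1$ does not contribute to the leading stationary bias. Its main benchmark is a quartic product target with $s_0=1.1d$. Samplers are judged by marginal $W_1$ error and by recovery from a start with all coordinates large.

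For a product target and a sufficiently large ratio $s_0/d$, the set on which (2) is active has exponentially small mass. This suggests a question.

> *Does a stabilizer that is inactive on all but an exponentially small part of the target remain harmless as the dimension grows?*

The answer depends on two numbers,

$$\kappa=K\lambda d,\qquad s=s_0/d.$$

Once $\kappa$ exceeds a constant depending on $s$, the stationary chain is almost always in the active region. Its coordinates then have size at least of order $\sqrt\kappa$ (Theorem 1).

For $U(x)=\frac14\sum_jx_j^4$ we identify two critical values of $s$. For large $\kappa$ they are

$$s\approx0.114\,\kappa\quad\text{for tail recovery},\qquad s\approx\sqrt{2\log\kappa}\quad\text{for stationary accuracy}$$

(Theorems 2 and 3). Between them the stationary marginals are correct, but recovery takes exponentially long. Below the smaller one the stationary marginals are wrong, although a chain started at the origin shows no sign of this for exponentially many steps.

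## 2 RELATED WORK

**Tamed Langevin sampling.** Error bounds are available for TULA, TUSLA, mTULA and kTULA (Brosse et al., 2019; Lovas et al., 2023; Neufeld et al., 2025; Lytras et al., 2025). Ju et al. (2025) use a cutoff to preserve the order of the scheme. Zhou and Chen (2026a,b) develop localized deterministic denominators and prove first-order Wasserstein accuracy for RELTA. These results are upper bounds that become small as $\lambda\downarrow0$. Brosse et al. (2019) found experimentally that coordinatewise taming is preferable to scalar taming. We know of no earlier proof that localized taming creates a second phase.

**Marginal bias.** For unadjusted Langevin with Lipschitz gradients and product or sparse structure, low-dimensional marginals have nearly dimension-free bias (Chen et al., 2024; Lacker and Zhou, 2025). We show that a Euclidean stabilizer destroys this property even for independent coordinates.

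**Mean-field transitions.** The effect of a state-dependent temperature on relative stability goes back to Landauer (1975). Self-consistency equations with several solutions are classical in mean-field theory (Dawson, 1983). Banerjee (2026) proves sharp metastability results for mean-field diffusions with a free energy. Our drift $\nabla U/D$ is not a gradient, so we use monotone comparison instead. We borrow the splitting argument of Dubins and Freedman (1966) and the concentration inequality of McDiarmid (1989). As in Friedgut (1999), we prove sharpness around a sequence of thresholds without proving that the sequence converges.

## 3 STABILIZATION AS A TEMPERATURE

Write $m(x)=\|x\|^2/d$. We set the inverse temperature $\beta$ to one. The substitution $(\lambda,H,K)\mapsto(\lambda/\beta,\beta H,\beta K)$ achieves this without changing $\kappa$.

### 3.1 THE TAIL REQUIREMENT

Our general result uses two assumptions.

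**Assumption A1 (coordinatewise cubic growth).** For some $A\ge1$, the oracle has a decomposition $H=H^{\rm loc}+b$ with

$$|H^{\rm loc}_j(x,z)|\le A|x_j|^3,\qquad\|b(x,z)\|^2\le A^2(d+\|x\|^2).$$

**Assumption A2 (tail requirement).** The denominator is measurable and

$$D(x)\ge\max\{1,\ \kappa(m(x)-s)\}.$$

Assumption A2 is the lower bound imposed in equation (4) of the source paper to obtain stability. It holds for every $p$ in (2). Assumption A1 requires neither convexity nor product structure.

### 3.2 SELF-CONSISTENCY

The *quartic model* is (1)–(2) with $H_j(x,z)=x_j^3$ and $\lambda=\kappa/(Kd)$. The parameters $K,\kappa,s,p$ are fixed as $d\to\infty$. Its denominator is $\Theta(m(x))$, where

$$\Theta(v)=\big(1+\kappa^p[v-s]_+^p\big)^{1/p}.$$

A denominator frozen at $T$ makes each coordinate sample, as $\lambda\downarrow0$, from

$$\mu_T(dy)\propto e^{-y^4/(4T)}dy,\qquad \mu_T(y^2)=m_*\sqrt T,\qquad m_*=\frac{2\Gamma(3/4)}{\Gamma(1/4)}\approx0.676.$$

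The target is $\mu_1^{\otimes d}$. When $s>m_*$, its mass on the active set $\{m>s\}$ is exponentially small by Cramér's theorem.

A level $v$ of $m$ sustains itself if it is a fixed point of $\Phi(v)=m_*\sqrt{\Theta(v)}$. Define

$$\Sigma(v)=v-\frac1\kappa\big((v/m_*)^{2p}-1\big)^{1/p},\qquad s_{\rm rec}=\max_{v\ge m_*}\Sigma(v).\tag{3}$$

**Proposition 1 (Cold and hot fixed points).** *Let $s>m_*$. If $s>s_{\rm rec}$, then $m_*$ is the only fixed point of $\Phi$.*

*If $s<s_{\rm rec}$, there are exactly two more, $m_{\rm u}<m_{\rm h}$, and $\Phi(v)>v$ exactly on $[0,m_*)\cup(m_{\rm u},m_{\rm h})$. They satisfy $m_{\rm u}>s$ and $m_{\rm h}>s_{\rm rec}$. As $s$ increases, $m_{\rm u}$ strictly increases and $m_{\rm h}$ strictly decreases.*

*For $\kappa\ge2/m_*$ and every $p\ge1$,*

$$\frac{m_*^2\kappa}{4}\le s_{\rm rec}\le\frac{m_*^2\kappa}{4}+\frac1\kappa,\tag{4}$$

*with equality on the right when $p=1$.*

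We call $T_{\rm h}=\Theta(m_{\rm h})=(m_{\rm h}/m_*)^2$ the *hot temperature*. By (4), the sampling order moves the onset of the hot phase by at most $1/\kappa$.

## 4 THEORY

All proofs are in Appendix A. We begin with a result for every denominator satisfying the tail requirement.

**Theorem 1 (Stationary overheating).** *Fix $A\ge1$ and $s>0$. There are $c,C,\kappa_0,d_0>0$, depending only on $A$ and $s$, with the following property. If A1–A2 hold, $\lambda\le1$, $d\ge d_0$ and $\kappa\ge\kappa_0$, then every invariant law $\nu$ of (1) satisfies*

$$\nu(\|x\|^2\le s_0)\le(C/\kappa)^{d/4},\qquad\frac1d\sum_{j=1}^d\nu(|x_j|)\ge c\sqrt\kappa.\tag{5}$$

If the target marginals have bounded first moments, the average marginal $W_1$ error is therefore at least $c\sqrt{K\lambda d}-O(1)$. Bounded error requires $\lambda=O(1/(Kd))$. This is consistent with the fixed-dimension theory, in which $\kappa\to0$.

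For the quartic model we can locate the transition. We first consider tail recovery.

**Theorem 2 (Exact recovery threshold).** *Consider the quartic model with any $K>0$ and $s>m_*$, started at $X_0=R\mathbf1$. Define $v_\infty$ in the following cases.*

*(a) If $s>s_{\rm rec}$ and $R$ is any fixed number, let $v_\infty=m_*$.*

*(b) If $s<s_{\rm rec}$ and $R$ is a sufficiently large constant, let $v_\infty=m_{\rm h}$.*

*(c) If $R=0$, let $v_\infty=m_*$.*

*In each case, for every $\delta>0$ there are $c,C>0$ such that, for large $d$,*

$$\mathbb P\big(|m(X_n)-v_\infty|\le\delta\ \text{ for all }Cd\le n\le e^{cd}\big)\ge1-e^{-cd}.$$

Thus both phases last exponentially long when $m_*<s<s_{\rm rec}$. The next theorem determines which one carries the invariant law.

**Theorem 3 (Discontinuous stationary threshold).** *For every $\gamma\in(0,1/2)$ there is $\kappa_1$ such that the following holds in the quartic model whenever $\kappa\ge\kappa_1$. There are numbers $s_d=s_d(K,\kappa,p)$ satisfying*

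$$(1-\gamma)\sqrt{2\log\kappa}\le s_d\le(1+\gamma)\sqrt{2\log\kappa}\qquad\text{for large }d.\tag{6}$$

*Fix $s>m_*$ with $K\ge3(1+\kappa s)$, and let $d\to\infty$ along any sequence on which $s_d\to\bar s$. The chain has a unique invariant law, and each of its one-coordinate marginals converges in $W_1$ to*

$$\mu_1\quad\text{if }s>\bar s,\qquad\qquad\mu_{T_{\rm h}}\quad\text{if }s<\bar s.$$

By Proposition 1, the sampled temperature jumps from $1$ to at least $m_*^2\kappa^2/16$. The condition on $K$ ensures that no drift step overshoots anywhere in space, so numerical instability plays no part in this transition.

The constant in (6) comes from two costs. Activating the stabilizer has probability about $e^{-ds^2/4}$. Returning from the hot phase requires finding a ball of relative volume about $\kappa^{-d/2}$.

Changing the norm in the score removes the obstruction, even with a scalar denominator.

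**Proposition 2 (Max-norm localization).** *Let $H_j(x,z)=x_j^3$ and $\lambda\le1$. In (2), replace $\|x\|$ by $\|x\|_\infty$, and take $K=6$ and $s_0=1/(6\lambda)$. There are absolute constants $c,C>0$ such that*

$$\mathbb P_x\big(D(X_n)>1\big)\le C(5/6)^n\|x\|_\infty+Cd\,e^{-2c/\lambda^2}.$$

*As $\lambda\downarrow0$, the stationary marginals converge to $\mu_1$ in $W_1$, uniformly over $d\le e^{c/\lambda^2}$.*

With the same $K$ and $s_0$, the Euclidean score has unbounded error as $\lambda d\to\infty$. This follows from Theorem 1, since A2 then holds with $s=1$.

## 5 EXAMPLES

**The finite-sum benchmark.** Consider the quartic finite sum of the source paper, with exact gradients or minibatches over the data index $k$. Then

$$|H_j|\le5|x_j|^3+4\max_k|b_{jk}|^3+1.$$

For its Gaussian data $b_{jk}$, the law of large numbers gives A1 with a dimension-free constant for all large $d$, almost surely. At $K=2$ the drift step contracts the norm in the far tail, so an invariant law exists. Keeping $K=2$, $s_0=1.1d$ and any of the reported step sizes, Theorem 1 gives stationary marginal error at least $c\sqrt d$ for large $d$.

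**Other targets and stabilizers.** Assumption A1 allows any linear coupling with bounded operator norm, and so covers lattice Ginzburg–Landau models. The denominators $1+\sqrt\lambda\|x\|^2$ and $(1+\lambda\|x\|^4)^{1/2}$, used for TUSLA and mTULA in the source paper, satisfy A2 with $\kappa=\sqrt\lambda\,d$.

**Size of the hot phase.** For $p=1$ the fixed-point equation is quadratic. Table 1 evaluates it at $s=1$, where recovery is lost at $\kappa\approx7.60$.

Table 1: Limits in Theorem 2 after a far-tail start, for $p=s=1$.

| $\kappa$ | $s_{\rm rec}$ | Limit of $m$ | Limit of $D$ |
|---|---|---|---|
| 5 | 0.77 | 0.676 | 1 |
| 10 | 1.24 | 3.34 | 24.4 |
| 20 | 2.33 | 8.06 | 142 |
| 100 | 11.43 | 44.7 | 4369 |

## 6 DISCUSSION AND CONCLUSION

The target mass of the active region does not control the effect of a stabilizer, because the stabilizer can sustain its own activation. A Euclidean score adds the contributions of $d$ moderate coordinates and treats the sum as one dangerous coordinate. The relevant small parameter is then $K\lambda d$, whatever the sampling order.

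Several points remain open. Theorems 2 and 3 use exact gradients, and Theorem 3 requires $K$ large. We have not proved that $s_d$ converges at fixed $\kappa$. Assumption A1 excludes, uniformly in $d$, the source paper's oracle that also subsamples coordinates. Our results are asymptotic and make no claim about its experiments at $d=50$.

## A THEORY DETAILS AND PROOFS

We write $P$ for the transition kernel. Constants $c,C$ may change from line to line.

### A.1 STATIONARY OVERHEATING

Assume A1–A2 and $s\ge1$. For $0<\varepsilon\le1/4$, set

$$\ell^2=\frac{\varepsilon^2\kappa}{16A},\qquad a=\Big(\frac12-\varepsilon\Big)d,\qquad\mathcal C=\{m<(1+\varepsilon)s\},$$

and suppose $\ell\ge1$. We use a truncated second moment,

$$g(x)=\frac1d\sum_j\phi(x_j),\qquad\phi(y)=\ell^2\big(1-e^{-y^2/\ell^2}\big)\le\min\{y^2,\ell^2\}.$$

The inequality $ue^{-u}\le1-e^{-u}$ gives $(\phi')^2\le4\phi$ and $\phi''\ge2-6\phi/\ell^2$. Hence

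$$g\le\min\{m,\ell^2\},\qquad\|\nabla g\|^2\le4g/d,\qquad\Delta g\ge2-6g/\ell^2.\tag{7}$$

We next bound the decrease of $g$ during a drift step. Put $\eta=\lambda/D(x)$. By A1,

$$|x_j-\eta H_j^{\rm loc}|\ge(1-\eta Ax_j^2)_+|x_j|.$$

Also $\phi(\theta y)\ge\theta^2\phi(y)$ for $\theta\in[0,1]$, by concavity in $y^2$. The local part of the drift therefore lowers $g$ by at most $2A\ell^2\eta m$. Since $g$ is $2\ell/\sqrt d$-Lipschitz, the part $b$ lowers it by at most $2A\ell\eta\sqrt{1+m}$. The total is at most $4A\ell^2\lambda(1+m)/D$.

By A2, $(1+m)/D$ is at most $4/(\varepsilon\kappa)$ outside $\mathcal C$ and at most $3s$ on $\mathcal C$. Thus, for every $z$,

$$g(x)-g(x-\eta H(x,z))\le\begin{cases}\varepsilon\lambda,&x\notin\mathcal C,\\12As\ell^2\lambda,&x\in\mathcal C.\end{cases}\tag{8}$$

**Lemma 1 (Entry cost against return cost).** *Suppose that, for some integer $k\ge1$ and $q>0$,*

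$$\mathbb P_x\big(g(X_k)\ge(1+2\varepsilon)s\big)\ge q\qquad\text{for all }x\in\mathcal C.$$

*For $d\ge d_0(\varepsilon)$, every invariant law satisfies*

$$\nu(\mathcal C)\le\frac{8\lambda k}{q}\Big(\frac{1728As}{\varepsilon^3\kappa}\Big)^a.$$

*Proof.* Let $F=(1+g)^{-a}$ and $d\ge2/\varepsilon$. By (7),

$$\Delta F\le a(1+g)^{-a-1}\Big(\frac{4(a+1)}d-2+\frac{6g}{\ell^2}\Big)\le a(1+g)^{-a-1}\Big(-2\varepsilon+\frac{6g}{\ell^2}\Big).$$

The term $6g/\ell^2$ is at most $6$, and exceeds $\varepsilon$ only when $g>\varepsilon\ell^2/6$. Using $6a\le6^a$, we obtain

$$\Delta F\le-\varepsilon aF^{1+1/a}+\zeta,\qquad\zeta=\big(36/(\varepsilon\ell^2)\big)^a.$$

Fix $y\in\mathbb R^d$ and let $v(t)=\mathbb EF(y+\sqrt{2t}\,\xi)$. The heat equation and Jensen's inequality give $v'\le-\varepsilon av^{1+1/a}+\zeta$. Comparison with the equation without $\zeta$ yields

$$v(t)\le(1+g(y)+\varepsilon t)^{-a}+\zeta t.$$

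Taking $t=\lambda$ and using (8), we find $PF\le F+\lambda\zeta$ outside $\mathcal C$.

On $\mathcal C$ we have $F\ge(1+(1+\varepsilon)s)^{-a}\ge(3s)^{-a}$. Start the chain at a point with $g\ge(1+2\varepsilon)s$. By optional stopping, it hits $\mathcal C$ within $N$ steps with probability at most

$$(1-\varepsilon/3)^a+N\lambda\zeta(3s)^a.$$

For large $d$ and $N=\lfloor(4\lambda\zeta(3s)^a)^{-1}\rfloor$, this is at most $1/2$.

Now run the chain from $\nu$. Let $E_n$ be the event that $X_n\in\mathcal C$ and $X_i\notin\mathcal C$ for all $n+k\le i\le n+k+N$. Then $\mathbb P(E_n)\ge\nu(\mathcal C)q/2$. If two of $E_0,\dots,E_N$ occur, their indices differ by less than $k$, so at most $k$ of them occur. Hence $(N+1)\nu(\mathcal C)q/2\le k$, which gives the claim. □

*Proof of Theorem 1.* Increasing $s$ weakens A2, so we may assume $s\ge1$. Take $\varepsilon=1/4$, $k=\lceil1/\lambda\rceil$, and $\kappa$ large enough that $\ell^2\ge9s$.

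For $x\in\mathcal C$, the set $J=\{j:x_j^2\le3s\}$ has at least $d/2$ elements. Let $E$ be the event that every coordinate in $J$ stays in $[-5\sqrt s,5\sqrt s]$ for $k$ steps and ends with absolute value at least $3\sqrt s$. On $E$,

$$g(X_k)\ge\tfrac12\phi(3\sqrt s)\ge3s/2.$$

Let $\mathbb Q$ be the law obtained by deleting the drift of the coordinates in $J$ until one of them leaves that interval. Under $\mathbb Q$ they are, until then, independent Brownian motions observed on a grid. Since $1\le\lambda k\le2$, we have $\mathbb Q(E)\ge e^{-Cd}$.

By A2, $(1+m)/D\le2+s$. So A1 bounds the squared norm of each deleted increment by $C\lambda^2d$. A Gaussian mean shift $u$ at variance $2\lambda$ has a likelihood ratio with second moment $e^{\|u\|^2/(2\lambda)}$. Conditioning step by step gives $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{Cd}$. By Cauchy–Schwarz, $\mathbb P_x(E)\ge e^{-Cd}$. Lemma 1 now gives $\nu(\mathcal C)\le(C/\kappa)^{d/4}$, which implies the first bound in (5).

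For the second bound, let $Y$ be the result of one drift step from $X_0\sim\nu$. Put $u(t)=\mathbb Eg(Y+\sqrt{2t}\,\xi)$, so that $u(\lambda)=\nu(g)$. By (8), for $d\ge8$ and large $\kappa$,

$$u(\lambda)-u(0)\le\lambda\big(\tfrac14+12As\ell^2\nu(\mathcal C)\big)\le\lambda/2.$$

By (7), $u'\ge2-6u/\ell^2\ge-4$. Thus $u\le\nu(g)+4$ on $[0,\lambda]$, and

$$u(\lambda)-u(0)\ge\lambda\big(2-6(\nu(g)+4)/\ell^2\big).$$

It follows that $\nu(g)\ge\ell^2/4-4$. Since $\phi(y)\le\ell|y|$ and $\ell^2=\kappa/(256A)$, the second bound follows. □

### A.2 FIXED POINTS

*Proof of Proposition 1.* On $[0,s]$ we have $\Phi=m_*$. For $v>m_*$, rearranging shows that $\Phi(v)-v$ has the sign of $\Sigma(v)-s$.

Direct differentiation shows that $\Sigma''(v)$ has the sign of $2p-1-(v/m_*)^{2p}$. So $\Sigma$ strictly decreases, then increases, then decreases, where the first two stages may be empty. Moreover $\Sigma(m_*)=m_*<s$, $\Sigma(v)<v$ for $v>m_*$, and $\Sigma(v)\to-\infty$. This proves the assertions about the fixed points.

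Finally, $w-1\le(w^p-1)^{1/p}\le w$ for $w\ge1$. Maximizing $v-v^2/(\kappa m_*^2)$ over $v\ge m_*$ gives (4). □

### A.3 COMPARISON WITH CONSTANT TEMPERATURE

We now consider the quartic model. An event is *overwhelming* if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$. A bounded physical time contains $O(d)$ steps, so union bounds over such times preserve this property.

Define the capped drift map

$$f_\eta(y)=\int_0^y(1-3\eta u^2)_+\,du.$$

It equals $y-\eta y^3$ when $3\eta y^2\le1$. It is odd, nondecreasing and 1-Lipschitz, and $|f_\eta(y)|$ is nonincreasing in $\eta$.

Since $(1-u)^2(1+2u)\le1$ on $[0,1/3]$, we have $f_\eta(y)^2\le y^2/(1+2\eta y^2)$ up to the cap, and beyond it by monotonicity. Applying $f_\eta$ coordinatewise, Jensen's inequality gives

$$m(f_\eta(x))\le\frac{m(x)}{1+2\eta m(x)}.\tag{9}$$

In Sections A.3–A.5, $X$ denotes the *capped chain*

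$$X_{n+1}=f_{\lambda/\Theta(m(X_n))}(X_n)+\sqrt{2\lambda}\,\xi_{n+1}.$$

It agrees with RELTA while $\|X_n\|_\infty\le(3\lambda)^{-1/2}$. Also

$$\frac{\lambda x_j^2}{\Theta(m)}\le\frac{\kappa m}{K\Theta(m)}\le\frac{1+\kappa s}{K},$$

so the two chains are identical when $K\ge3(1+\kappa s)$.

Let $Y^T$ be the capped chain with constant denominator $T\in[1,\infty]$. Its coordinates evolve independently, and $Y^\infty$ is a Gaussian random walk. We use two properties.

**(M) Monotone coupling.** Write $x\preceq x'$ if $|x_j|\le|x'_j|$ for all $j$. The law of $|y+\sqrt{2\lambda}\,\xi|$ is stochastically increasing in $|y|$. We may therefore generate the absolute values of all chains from the same independent uniform variables, one for each coordinate and step, using quantile functions. Then $|X_{n,j}|\le|X'_{n,j}|$ is preserved at every step at which the denominator of $X$ is at most that of $X'$.

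**(G) Gaussian concentration.** From a deterministic start, $Y_n^T$ is a $\sqrt{2\lambda n}$-Lipschitz function of $(\xi_1,\dots,\xi_n)$. For every 1-Lipschitz $\psi$,

$$\mathbb P\big(|\psi(Y_n^T)-\mathbb E\psi(Y_n^T)|\ge u\big)\le2e^{-u^2/(4\lambda n)}.$$

Take $\psi=\|\cdot\|$. If $\lambda n$ and $\mathbb Em(Y_n^T)$ are bounded, then $m(Y_n^T)$ is overwhelmingly within any fixed distance of its mean.

**Lemma 2 (Relaxation from every start).** *Fix $T<\infty$ and put $\bar v=\sqrt T+2\lambda$.*

*(i) $\mathbb E_xm(Y_n^T)\le\min\{\max(m(x),\bar v),\ \bar v+T/(2\lambda n)\}$.*

*(ii) In one dimension, for all $\theta,t>0$, the expectation $\mathbb E_ye^{\theta(Y_n^T)^2}$ is bounded uniformly over $y$, small $\lambda$, and $n\ge t/\lambda$.*

*(iii) In one dimension, let $\varphi$ be continuous with $|\varphi(y)|\le Ce^{Cy^2}$, and let $\delta>0$. There is $t$ such that $|\mathbb E_y\varphi(Y_n^T)-\mu_T(\varphi)|\le\delta$ for all $y$, small $\lambda$, and $n\ge t/\lambda$.*

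*Proof.* (i) Let $\eta=\lambda/T$ and $\chi(v)=v/(1+2\eta v)+2\lambda$. By (9) and Jensen's inequality, $v_n=\mathbb Em(Y_n^T)$ satisfies $v_{n+1}\le\chi(v_n)$. The map $\chi$ is increasing and $\chi(v)\le v$ for $v\ge\bar v$, which gives the first bound. The second follows by iterating $\chi(\bar v+w)\le\bar v+w/(1+2\eta w)$.

(ii) Put $t'=\min\{t,1/(16\theta)\}$ and take $\lambda\le t'$. Condition on the state $\lceil t'/\lambda\rceil$ steps earlier. The conditional mean is bounded by (i), and (G) gives tails $2e^{-2\theta u^2}$ around it.

(iii) By the Markov property it suffices to take $n=\lceil t/\lambda\rceil$. By (ii), we may take $\varphi$ compactly supported. After one unit of time, (ii) also lets us restrict the starting point to a compact set.

On any compact set and for small $\lambda$, the chain is the Euler scheme for $dY=-T^{-1}Y^3dt+\sqrt2\,dW$. By localization it converges in law to this nonexplosive diffusion over bounded times, uniformly over compact sets of starting points. The diffusion converges to $\mu_T$, also uniformly over such sets. □

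Call $[v,w]$ *trapping* if $\Phi(v)>v$, $\Phi(w)<w$, and it contains exactly one fixed point $v_\infty$ of $\Phi$.

**Lemma 3 (Trapping).** *Let $[v,w]$ be trapping. Suppose that, for each fixed $t$, overwhelmingly $m(X_n)\in[v,w]$ for all $n\le t/\lambda$. Then for every $\delta>0$ there are $c,C>0$ such that, overwhelmingly,*

$$m(X_n)\in[v,w]\quad(n\le e^{cd}),\qquad|m(X_n)-v_\infty|\le\delta\quad(Cd\le n\le e^{cd}).$$

*Proof.* We may assume $v<v_\infty-\delta$ and $v_\infty+\delta<w$. Choose $\delta'>0$ such that $\Phi(u)-u>2\delta'$ on $[v,v_\infty-\delta]$ and $\Phi(u)-u<-2\delta'$ on $[v_\infty+\delta,w]$.

Take a finite grid in $[1,\Theta(w)]$, including the endpoints, on which consecutive values of $m_*\sqrt T$ differ by at most $\delta'/2$. By Lemma 2(iii) and (G), there is $k=\lceil t/\lambda\rceil$ such that, overwhelmingly and uniformly in the start,

$$|m(Y_k^T)-m_*\sqrt T|\le\delta'/2\qquad\text{for all grid values }T.$$

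Start these chains at $X_{n-k}$ and apply (M). Outside an event of probability $e^{-cd}$, the following holds for all $[v',w']\subset[v,w]$:

$$m(X_i)\in[v',w']\ \text{ for }n-k\le i<n\quad\Longrightarrow\quad m(X_n)\in[\Phi(v')-\delta',\Phi(w')+\delta'].$$

A union bound makes this valid for all $k\le n\le e^{cd/2}$. By induction, $m(X_n)$ stays in $[v,w]$. Each further block of $k$ steps moves each endpoint inward by at least $\delta'$, until it is within $\delta$ of $v_\infty$. A bounded number of blocks suffices. □

### A.4 TAIL RECOVERY

*Proof of Theorem 2.* Choose $M>R^2+1$ above all fixed points, with $\sqrt{\Theta(M)}+1<M$. By Lemma 2(i) and (G), overwhelmingly $m(Y_n^{\Theta(M)})\le M$ throughout any fixed physical time. On this event, induction with (M) gives $X_n\preceq Y_n^{\Theta(M)}$. In case (a), Lemma 3 therefore applies to $[0,M]$.

For (b), fix $v\in(m_{\rm u},m_{\rm h})$ and $T=\Theta(v)$. Then $\mu_T(y^2)=\Phi(v)>v$. Let $Y'$ be a scalar copy of $Y^T$ that has already run for a long fixed physical time at time zero. By Lemma 2, for some $\delta'>0$,

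$$\mathbb E(Y'_n)^2\ge v+2\delta'\quad(n\ge0),\qquad\mathbb E(Y'_0)^4\le C.$$

Clip $Y_0'$ to $[-R,R]$ and keep the Gaussian increments. As $f_\eta$ is 1-Lipschitz, this changes every $Y_n'$ by at most $C/R$ in $L^2$. By (M), the chain started at $R$ dominates the clipped chain. Hence $\mathbb E_R(Y_n^T)^2\ge v+\delta'$ for all $n$, once $R$ is large.

By (G), overwhelmingly $m(Y_n^T)\ge v$ throughout any fixed physical time. Induction with (M) then gives $X_n\succeq Y_n^T$. Lemma 3 applies to $[v,M]$.

For (c), take $T=1$. The chain started at $0$ is dominated by the corresponding $Y'$, so its second moment stays below $(m_*+s)/2$. By (G), Lemma 3 applies to $[0,s]$.

It remains to remove the cap. In each case, enlarging $M$ if necessary, overwhelmingly $m(X_n)\le M$ up to time $e^{cd}$. On this event $X_n$ is dominated by $Y^{\Theta(M)}$ restarted from $X$ at time $(n-\lceil1/\lambda\rceil)_+$. By Lemma 2(i) and (G), each coordinate of that chain exceeds $(3\lambda)^{-1/2}\asymp\sqrt d$ in absolute value with probability at most $e^{-c'd}$. After decreasing $c$, a union bound shows that the capped chain overwhelmingly equals RELTA up to time $e^{cd}$. □

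### A.5 THE STATIONARY THRESHOLD

Since $1\le\Theta<\infty$, property (M) gives $Y^1\preceq X\preceq Y^\infty$ from a common start. By Lemma 2(iii), for each $u>0$ there is $t$ such that, with $k=\lceil t/\lambda\rceil$, for large $d$ and all $x$,

$$\mathbb P_x\big(\min_j|X_{k,j}|\ge u\big)\ge\big(\tfrac12\mu_1(|y|\ge u)\big)^d.\tag{10}$$

For every $k\ge1$, integrating the Gaussian density of $Y_k^\infty$ over the cube gives

$$\mathbb P_x\big(\max_j|X_{k,j}|\le1\big)\ge(4\lambda k)^{-d/2}\exp\Big(-\frac{d(1+m(x))}{2\lambda k}\Big).\tag{11}$$

**Lemma 4 (Stationary estimates).** *For large $d$, the capped chain has a unique invariant law $\nu_s$, which is stochastically decreasing in $s$ for $\preceq$. Moreover:*

*(a) $\nu_s(e^{\theta\|x\|^2})\le e^{2d}$, where $\theta=1/(8+8\kappa)$.*

*(b) For all $L,\delta>0$ there is $\alpha>0$ such that, for large $d$,*

$$\nu_s\Big(\max_{|J|\le\alpha d}\sum_{j\in J}x_j^2>\delta d\Big)\le e^{-Ld}.$$

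*(c) For some $L$ and $N=\lceil e^{Ld}\rceil$, the chain $X$ started at $0$ can be coupled with a stationary chain $X'$ so that $\mathbb P(X_N\succeq X'_N)\ge1-e^{-d}$.*

*Proof.* (a) Put $\rho=\lambda/(1+\kappa)\le1/2$. Since $\Theta(m)\le1+\kappa m$, inequality (9) gives $m(f_\eta(x))\le(1-\rho)m(x)+\rho$ for $\eta=\lambda/\Theta(m(x))$. Let $V=e^{\theta\|x\|^2}$. As $4\theta\lambda=\rho/2$,

$$PV(x)=(1-\rho/2)^{-d/2}\exp\Big(\frac{\theta\|f_\eta(x)\|^2}{1-\rho/2}\Big)\le e^{\rho d}V(x)^{1-\rho/2}.$$

The transition density is positive and continuous, so Harris' theorem gives convergence to a unique invariant law. From $X_0=0$, Jensen's inequality gives $\mathbb EV(X_n)\le e^{2d}$ for all $n$. This proves (a). Monotonicity in $s$ follows from (M).

(b) Take $k=\lceil t/\lambda\rceil$ with $t=\delta/(128(L+2))$. By (a), for suitable $M$, a stationary chain has $m\le M$ for $k$ consecutive steps except with probability $e^{-(L+1)d}$. On this event $X_k\preceq Y_k^{\Theta(M)}$.

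Let $\psi(y)=\big(\sum_j(|y_j|-u)_+^2\big)^{1/2}$. By Lemma 2(ii), we can choose $u$ so that $\mathbb E\psi(Y_k^{\Theta(M)})\le\sqrt{\delta d}/4$ from every start. By (G), $\psi(Y_k^{\Theta(M)})\le\sqrt{\delta d}/2$ except with probability $2e^{-(L+2)d}$. Since

$$\Big(\sum_{j\in J}y_j^2\Big)^{1/2}\le u\sqrt{|J|}+\psi(y),$$

the choice $\alpha=\delta/(4u^2)$ suffices.

(c) Choose $M$ with $\nu_s(m>M)\le e^{-2d}$, and take $k$ from (10) with $u=1$. Run the chains independently in blocks of $k$ steps until $X\succeq X'$, and use (M) afterwards.

If $m(X')\le M$ at the start of a block, (10) and (11) show that the block ends with $X\succeq X'$ with probability at least $q=e^{-Cd}$. The probability $p_i$ of no success in $i$ blocks therefore satisfies $p_{i+1}\le p_i-q(p_i-e^{-2d})$. Thus $p_i\le e^{-2d}+(1-q)^i$. □

**Lemma 5 (Sharpness).** *For $0<s'<s''$ and $\delta>0$, there is $c>0$ such that, for large $d$ and all $v$,*

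$$\nu_{s''}(m>v+\delta)\ \nu_{s'}(m\le v)\le e^{-cd}.$$

*Proof.* We may assume $\delta\le s''-s'$. Take $N$ from Lemma 4(c) for $s''$. Let $X'$ and $X''$ be the chains with thresholds $s'$ and $s''$, both started at $0$. Their absolute values up to time $N$ are functions of $\omega=(\omega_1,\dots,\omega_d)$, where $\omega_j$ collects the uniform variables of coordinate $j$.

Let $E$ be the event that $m(X_N'')>v+\delta$ and that, for all $n\le N$, no set of at most $\alpha d$ coordinates contributes more than $\delta$ to $m(X_n'')$. Let $E'=\{m(X_N')\le v\}$. A chain started at $0$ is dominated by a stationary one. So Lemma 4(b,c) gives, for suitable $\alpha>0$,

$$\mathbb P(E)\ge\nu_{s''}(m>v+\delta)-2e^{-d},\qquad\mathbb P(E')\ge\nu_{s'}(m\le v).$$

Let $\omega\in E$, and let $\tilde\omega$ agree with $\omega$ outside a set $J$ with $|J|\le\alpha d$. We claim that

$$|X'_{n,j}(\tilde\omega)|\ge|X''_{n,j}(\omega)|\qquad\text{for }j\notin J,\ n\le N.$$

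If this holds at time $n$, then $m(X'_n(\tilde\omega))\ge m(X''_n(\omega))-\delta$. Since $\delta\le s''-s'$, the denominator of $X'$ is at least that of $X''$. Property (M) gives the claim at time $n+1$.

In particular $m(X'_N(\tilde\omega))>v$. Hence $E$ and $E'$ are at Hamming distance greater than $\alpha d$.

McDiarmid's inequality states that, under a product measure on $d$ factors, a 1-Lipschitz function for the Hamming distance deviates from its mean by $u$ in a given direction with probability at most $e^{-2u^2/d}$. Apply it to the distance from $E$, whose mean we call $h$. Then

$$\mathbb P(E)\,\mathbb P(E')\le e^{-2h^2/d}\,e^{-2(\alpha d-h)_+^2/d}\le e^{-\alpha^2d}.\qquad\square$$

*Proof of Theorem 3.* By Proposition 1 and Lemma 4, the map $s\mapsto\nu_s(m>m_{\rm u}(s))$ is nonincreasing on $(m_*,s_{\rm rec})$. Define

$$s_d=\sup\big\{s\in(m_*,s_{\rm rec}):\nu_s(m>m_{\rm u}(s))\ge1/2\big\}.$$

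For large $\kappa$, both endpoints in (6) lie in $(2,s_{\rm rec})$ by (4).

*Lower bound.* Let $s=(1-\gamma)\sqrt{2\log\kappa}$. Choose $\varepsilon\le1/4$ with

$$(1+3\varepsilon)^2(1-\gamma)^2<1-2\varepsilon.$$

The capped chain has the form (1) with A1 valid for $A=1$, because $|y-f_\eta(y)|\le\eta|y|^3$. Put $u^2=(1+3\varepsilon)s$. For large $\kappa$ we have $\phi(u)\ge(1+2\varepsilon)s$, so (10) supplies the hypothesis of Lemma 1. Since $\log\mu_1(|y|\ge u)\sim-u^4/4$,

$$\limsup_{d\to\infty}\frac1d\log\nu_s\big(m<(1+\varepsilon)s\big)\le\Big[(1+3\varepsilon)^2(1-\gamma)^2-(1-2\varepsilon)+o(1)\Big]\frac{\log\kappa}2,$$

where $o(1)$ refers to $\kappa\to\infty$. The right side is negative for large $\kappa$.

Also $\Sigma((1+\varepsilon)s)\ge(1+\varepsilon)s-O(s^2/\kappa)>s$, so $m_{\rm u}(s)<(1+\varepsilon)s$. Hence $s_d\ge s$ for large $d$.

*Upper bound.* Let $s=(1+\gamma)\sqrt{2\log\kappa}$. In this step $c,C$ are absolute constants. Completing the square gives $\mu_1(e^{sy^2/2})\le Ce^{s^2/4}$. By Lemma 2(iii) and Chernoff's bound, there is $k=\lceil t/\lambda\rceil$ such that

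$$\mathbb P_x(m(Y_k^1)>s)\le(Ce^{-s^2/4})^d\qquad\text{for all }x.$$

For a two-sided stationary chain, let $B_n$ be the event that $m(X_i)\le s$ for $n-k<i\le n$. The chain moves as $Y^1$ while the stabilizer is inactive. Therefore $\mathbb P(B_n\cap B_{n+1}^c)\le(Ce^{-s^2/4})^d$.

Put $M=24(1+\kappa)$, $k'=\lceil\kappa/\lambda\rceil$ and $N=k'+k$. From any $x$ with $m(x)\le M$, inequality (11) gives $m(X_{k'})\le1$ with probability at least $(c/\kappa)^{d/2}$. By Lemma 2(i) and (G), the next $k$ states then satisfy $m\le s$ with probability at least $1/2$. Using stationarity for the middle equality,

$$\tfrac12(c/\kappa)^{d/2}\,\nu_s(s<m\le M)\le\mathbb P(B_0^c\cap B_N)=\mathbb P(B_0\cap B_N^c)\le N(Ce^{-s^2/4})^d.$$

Here $e^{-s^2/4}=\kappa^{-(1+\gamma)^2/2}$ and $N=O(d)$. Also $\nu_s(m>M)\le e^{-d}$ by Lemma 4(a). For large $\kappa$, it follows that $\nu_s(m>s)\to0$. Since $m_{\rm u}(s)>s$, we have $s_d\le s$ for large $d$. This proves (6).

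*Selection of the phase.* Let $s_d\to\bar s$. Suppose first that $m_*<s<\bar s$. Choose $s''\in(s,\bar s)$ and $v\in(m_{\rm u}(s),m_{\rm u}(s''))$. Eventually $\nu_{s''}(m>m_{\rm u}(s''))\ge1/2$, so Lemma 5 gives $\nu_s(m\le v)\le2e^{-cd}$. Together with Lemma 4(a), this lets us apply Lemma 3 to the stationary chain on $[v,M]$ for large $M$. Thus $m$ is overwhelmingly close to $m_{\rm h}$.

Suppose instead that $s>\bar s$. Choose $s'\in(\bar s,\min\{s,s_{\rm rec}\})$. Since $\Sigma\le s'<s$ on $[m_*,m_{\rm u}(s')]$, the interval $[0,w]$ is trapping at threshold $s$ for some $w>m_{\rm u}(s')$. Eventually $\nu_{s'}(m\le m_{\rm u}(s'))\ge1/2$, so Lemma 5 gives $\nu_s(m>w)\le2e^{-cd}$. By Lemma 3, $m$ is overwhelmingly close to $m_*$.

*Marginals.* Let $T$ be $T_{\rm h}$ in the first case and $1$ in the second. Over any fixed physical time, the stationary denominator overwhelmingly stays within $\delta$ of $T$. By (M), the absolute value of each coordinate lies between those of two constant-temperature chains with temperatures within $\delta$ of $T$. Lemma 2(iii), followed by $\delta\downarrow0$, identifies its limiting law.

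By uniqueness, $\nu_s$ is invariant under sign changes and permutations of coordinates. Its marginals therefore converge weakly to $\mu_T$. Their second moments are bounded by Lemma 4(a), so they converge in $W_1$. Finally, the condition $K\ge3(1+\kappa s)$ identifies the capped chain with RELTA. □

### A.6 MAX-NORM LOCALIZATION

*Proof of Proposition 2.* Write $W=\|x\|_\infty$ and $w_0=\sqrt{s_0}$. The denominator satisfies

$$3\lambda W^2\le\max\{1,6\lambda W^2-1\}\le D\le\max\{1,6\lambda W^2\}.$$

So the drift step equals the monotone map $f_{\lambda/D}$. If $W\ge w_0$, it multiplies $W$ by at most $5/6$. If $W\le w_0$, the resulting max-norm is at most $f_\lambda(w_0)=5w_0/6$. Therefore

$$\|X_{n+1}\|_\infty\le\tfrac56\max\{\|X_n\|_\infty,w_0\}+\sqrt{2\lambda}\,\|\xi_{n+1}\|_\infty.$$

With the positive transition density, this gives a unique invariant law. It also shows that $G_n=(\|X_n\|_\infty-11w_0/12)_+$ satisfies

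$$G_{n+1}\le\tfrac56G_n+\big(\sqrt{2\lambda}\,\|\xi_{n+1}\|_\infty-w_0/12\big)_+.$$

By a Gaussian union bound, the last term has mean at most $Cd\,e^{-2c/\lambda^2}$. Activation requires $G_n>w_0/12$, so Markov's inequality proves the first claim.

Now let $d\le e^{c/\lambda^2}$ and run the chain in stationarity. Then $\mathbb EG_n\le Ce^{-c/\lambda^2}$. For fixed $t$, the chain agrees with $Y^1$ for $k=\lceil t/\lambda\rceil$ steps outside an event $B$ with $\mathbb P(B)\le Cke^{-c/\lambda^2}$. Moreover,

$$\mathbb E\big[\|X_k\|_\infty\mathbf1_B\big]\le w_0\mathbb P(B)+\mathbb EG_k\longrightarrow0.$$

Lemma 2(ii,iii) now gives weak convergence of the marginals to $\mu_1$ and convergence of their first absolute moments, uniformly in $d$. This is convergence in $W_1$. □
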